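# Bounded Random Features for Non-Stationary Kernels: A Sharp Entropy Test on Homogeneous Spaces and a log* Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Next-Gen Spectral Mixture (NG-SM) latent variable model of Yang et al. rests on the claim that every bounded continuous kernel is an average of bounded two-frequency features. We determine how much of this claim survives when the latent positions are free or the features are arbitrary. With free positions, NG-SM kernels reproduce every positive definite Gram matrix. The mixture weight they need is, within a factor of two, the square of the least uniform bound on an unbiased random feature. We then study the worst case of this bound over kernels whose canonical distance is dominated by a given metric. On compact spaces with a transitive isometry group it equals, up to absolute constants, Dudley's entropy sum taken in $\ell^1$ within blocks of tower length and in $\ell^2$ across blocks. This yields a necessary and sufficient test on a concave modulus of continuity for all kernels on a cube with that modulus to have bounded unbiased features. The test is strictly weaker than Dudley's condition. On every $N$-point metric space, the worst case lies between constant multiples of $\gamma_2/\sqrt{\log^*N}$ and Talagrand's functional $\gamma_2$, and both extremes occur.

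## 1 Introduction

Random features make Gaussian process models scalable by writing a kernel as $k(s,t)=\mathbb E\,\phi(s)\phi(t)$ and sampling $\phi$. For stationary kernels, Bochner's theorem supplies a uniformly bounded $\phi$ [2]. Boundedness drives the usual concentration arguments, and it is a standing assumption in the learning theory of random features [3].

Yang et al. [1] seek the same guarantees for non-stationary kernels in a multi-view Gaussian process latent variable model (GPLVM). Following [4, 5], they use features with two frequencies, and their Universal Bochner's Theorem states that these represent every bounded continuous kernel. The representation has since been reused for attention models [6]. However, sampling requires a nonnegative spectral measure, which restricts the kernel [7].

Two repairs suggest themselves. A GPLVM learns its inputs, so it could move them until the kernel fits, as in spatial deformation models [8]. Alternatively, one could allow any bounded feature. We show that on finite datasets the two repairs are equivalent, and we find their limit.

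Earlier work covers two ends of this question. Without a bound on the feature, a representation always exists (see, e.g., [9]). The Gaussian process itself is an unbiased feature, and reweighting makes it bounded under the conditions of Dudley, Fernique and Talagrand [10–12]. For $N$ unit vectors with no further structure, the best worst-case bound has order $\sqrt{\log N}$, by work on the Grothendieck problem [14–16]. That lower bound involves a single scale, while the multiscale lower bounds of [11, 12] concern the Gaussian feature only. We know of no earlier multiscale lower bound that holds for every feature distribution. We prove the following.

- **Spectral weight.** NG-SM kernels with free latent positions reproduce every positive definite matrix. The weight they need is determined, within a factor of two, by the best bounded feature (Theorem 1).
- **A sharp test.** We construct bounded features under a condition weaker than Dudley's, and prove a matching lower bound on homogeneous spaces (Theorems 2 and 3). This settles the question for every concave modulus of continuity on a cube (Corollary 1).
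- **Arbitrary finite spaces.** On every $N$-point metric space, the Gaussian bound $\gamma_2$ can be improved in the worst case by at most a factor of order $\sqrt{\log^*N}$. On some spaces it can be improved by that much (Theorem 4).

**Table 1.** The least uniform bound on an unbiased feature, in the worst case and up to absolute constants. The notation is defined in §2 and §3.2.

| Setting | Upper bound | Lower bound | Reference |
|---|---|---|---|
| Stationary kernels, unit variance | $1$ | $1$ | [2] |
| $N$ points, unit variance | $\sqrt{\log N}$ | $\sqrt{\log N}$ | [14–16] |
| Any metric space | $\gamma_2$ | – | [11, 12] |
| Compact homogeneous space | $\mathcal E$ | $\mathcal E$ | Theorems 2, 3 |
| Any $N$-point metric space | $\min(\gamma_2,\mathcal E)$ | $\gamma_2/\sqrt{\log^*N}$ | Theorems 2, 4 |

## 2 Background

Kernels are real and positive semidefinite throughout. The letters $c,C$ denote positive absolute constants.

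**Two-Frequency Kernels.** For $\mathbf w=(\mathbf w_1,\mathbf w_2)\in\mathbb R^{2D}$ and a finite nonnegative measure $\nu$, put
$$z_{\mathbf w}(\mathbf x)=\tfrac12\big(e^{i\mathbf w_1^\top\mathbf x}+e^{i\mathbf w_2^\top\mathbf x}\big),\qquad k_\nu(\mathbf x,\mathbf x')=\operatorname{Re}\int z_{\mathbf w}(\mathbf x)\overline{z_{\mathbf w}(\mathbf x')}\,\nu(d\mathbf w).$$
This is the real form of the representation in [1, Theorem 1]. The NG-SM kernel takes $\nu=\sum_{q\le Q}\alpha_qs_q$, where the $s_q$ are symmetrized Gaussians. Since $k_\nu(\mathbf x,\mathbf x)\le k_\nu(\mathbf 0,\mathbf 0)$, the kernel $\sin x\sin x'$ is not of this form. Thus universality fails at fixed inputs.

We call the total mass $|\nu|=\sum_q\alpha_q$ the *weight*. Under the latent prior $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$, the signal variance $\mathbb E\,k_\nu(\mathbf x,\mathbf x)$ lies between $|\nu|/2$ and $|\nu|$. The factor $(Q\sum_q\alpha_q^2)^{1/2}$ in the concentration bound [1, Theorem 4] is at least $|\nu|$.

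**Bounded Features.** The *envelope* $B(K)$ of a positive semidefinite matrix $K$ is the infimum of all $b$ for which some real random vector $\phi$ satisfies $\|\phi\|_\infty\le b$ and $\mathbb E\,\phi\phi^\top=K$. For a kernel $k$ on a set $T$, let $B(k)$ be the supremum of the envelopes of its Gram matrices.

The canonical distance of $k$ is given by $d_k(s,t)^2=k(s,s)+k(t,t)-2k(s,t)$. For a compact metric space $(T,d)$ of diameter $\Delta>0$, define
$$\mathcal K(T,d)=\{k:\ d_k\le d,\ \ k(t,t)\le\Delta^2\text{ for all }t\},\qquad B(T,d)=\sup_{k\in\mathcal K(T,d)}B(k).$$
The constant kernel shows that $B(T,d)\ge\Delta$. We call $T$ *homogeneous* if its isometries act transitively.

**Entropy and Chaining.** Set $e_0=\Delta$. For $j\ge1$, let $e_j$ be the least radius at which $2^{2^j}$ closed balls cover $T$. Dudley's condition is $\sum_j2^{j/2}e_j<\infty$. Talagrand's functional is
$$\gamma_2(T,d)=\inf\,\sup_{t\in T}\sum_{j\ge0}2^{j/2}d(t,T_j),$$
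where the infimum is over subsets with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The generic chaining bound [13, Chapter 2] states that a centered Gaussian process $G$ with canonical distance at most $d$ satisfies
$$\Big\|\sup_{s,t}|G(s)-G(t)|\Big\|_{L^2}\le C\gamma_2(T,d).\tag{1}$$

## 3 Methodology

We relate NG-SM weight to the envelope in §3.1. Homogeneous spaces are treated in §3.2, and arbitrary finite spaces in §3.3.

### 3.1 Spectral Weight with Free Latent Positions

Let $W(K)$ be the infimum of all $A$ such that $K$ is a limit of matrices $(k_\nu(\mathbf x_i,\mathbf x_j))_{i,j}$ with $|\nu|\le A$. The measure, the latent dimension and the positions may all vary. For a kernel $k$, let $W(k)$ be the supremum of $W$ over its Gram matrices.

**Theorem 1 (Weight and envelope).** *Let $K$ be an $N\times N$ positive semidefinite matrix. Then*
$$\tfrac12B(K)^2\le W(K)\le B(K)^2 .$$
*Suppose also that $K$ is positive definite and $A>B(K)^2$. Then for every $D\ge1$ and almost every $(\mathbf x_1,\dots,\mathbf x_N)\in\mathbb R^{N\times D}$, the matrix $K$ is exactly the Gram matrix of an NG-SM kernel with weight $A$ and at most $N(N+1)/2+1$ components.*

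*Proof.* See App. A.2. ∎

The exceptional set of positions does not depend on $K$, so one latent configuration serves all views. The lower bound also survives random sampling and the noise term of the GPLVM, which alters only the diagonal.

**Proposition 1.** *Let $k$ be continuous on a compact metric space, and let $t_1,t_2,\dots$ be i.i.d. with full support. Almost surely, every sequence of measures $\nu_N$ and positions $\mathbf x_i^N$ with*
$$\max_{1\le i<j\le N}\big|k_{\nu_N}(\mathbf x^N_i,\mathbf x^N_j)-k(t_i,t_j)\big|\longrightarrow0$$
*satisfies $\liminf_N|\nu_N|\ge B(k)^2/2$.*

*Proof.* See App. A.3. ∎

### 3.2 The Tower Test

Let $\tau_0=1$ and $\tau_m=2^{\tau_{m-1}}$, and write $\log^*N=\min\{m:\tau_m\ge N\}$. Split the nonnegative integers into the blocks $I_0=\{0,1\}$ and $I_m=\{j:\tau_{m-1}<j\le\tau_m\}$. For a nonnegative sequence $a$, define
$$\|a\|_\star=\Big(\sum_{m\ge0}\Big(\sum_{j\in I_m}a_j\Big)^2\Big)^{1/2},\qquad \mathcal E(T,d)=\big\|(2^{j/2}e_j)_{j\ge0}\big\|_\star .$$

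**Theorem 2 (Construction).** *Let $(T,d)$ be compact with $\mathcal E(T,d)<\infty$. For each $k\in\mathcal K(T,d)$ there is a random continuous function $\phi$ with $\mathbb E\,\phi(s)\phi(t)=k(s,t)$ and $\|\phi\|_\infty\le C\,\mathcal E(T,d)$.*

*Proof.* See App. B. ∎

**Theorem 3 (Lower bound).** *Let $(T,d)$ be compact and homogeneous. There is a kernel $k\in\mathcal K(T,d)$ with constant diagonal and $B(k)\ge c\,\mathcal E(T,d)$. This includes the case $\mathcal E(T,d)=\infty$.*

*Proof.* See App. C.2. ∎

The towers have a geometric source. For $n^2\le M\le e^n$, one can choose $M$ unit vectors in $\mathbb R^n$ so that *every* direction has correlation at least $c\sqrt{(\log M)/n}$ with one of them. All scales whose branching numbers lie in this range can therefore share one copy of $\mathbb R^n$. Their contributions then add at a single point, whatever the distribution of the feature. Beyond $e^n$ vectors the space is exhausted and new dimensions are needed. The feature can use the old and new dimensions on disjoint events, which makes their contributions add in squares.

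**Corollary 1 (Moduli of continuity).** *Fix $p\ge1$. Let $\omega:[0,1]\to[0,\infty)$ be continuous, concave, nondecreasing and not identically zero, with $\omega(0)=0$. Consider the kernels on $[0,1]^p$ with $d_k(s,t)\le\omega(\|s-t\|_\infty)$. The following are equivalent.*

1. *The modulus satisfies*
$$\sum_{m\ge0}\Big(\sum_{j\in I_m}2^{j/2}\,\omega\big(2^{-2^j}\big)\Big)^2<\infty.\tag{2}$$
2. *Every such kernel has a continuous, uniformly bounded, unbiased feature.*
3. *Every such kernel has $W(k)<\infty$.*
4. *Every such kernel has, for some finite $L$, an unbiased estimator $\hat k(s,t)=\sum_{l\le L}f_l(s)f_l(t)$ with $\mathbb E\sup_{s,t}|\hat k(s,t)-k(s,t)|<\infty$.*

*Proof.* See App. C.3. ∎

In item 4 the $f_l$ may have any joint law, so stratified estimators such as that of [1, Theorem 3] are covered. The expected supremum means the supremum, over finite sets, of the expected maximum.

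### 3.3 Arbitrary Finite Metric Spaces

**Theorem 4 (The log\* gap).** *Every metric space with $N\ge2$ points satisfies*
$$c\,\frac{\gamma_2(T,d)}{\sqrt{\log^*N}}\ \le\ B(T,d)\ \le\ C\,\gamma_2(T,d).$$
*Each inequality is attained up to an absolute constant for arbitrarily large $N$.*

*Proof.* See App. C.4. ∎

By Theorem 1, the NG-SM weight needed for all of $\mathcal K(T,d)$ is $\gamma_2(T,d)^2$ up to a factor of order $\log^*N$. This factor cannot be removed.

## 4 Examples

### 4.1 Hölder Kernels

Give $[0,1]^p$ the metric $\|s-t\|_\infty^\beta$, with $0<\beta\le1$. By the estimates (7) in App. C.3, the relevant sequence is $2^{j/2}2^{-\beta2^j/p}$. Both its maximum and its sum have order $\sqrt{p/\beta}$. The worst-case NG-SM weight for kernels with diagonal at most one is therefore $\Theta(p/\beta)$, and this weight suffices for datasets of every size.

### 4.2 Logarithmic Moduli

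Write $\ell_1=\log(1/h)$ and $\ell_{i+1}=\log\ell_i$. A modulus with $\omega(h)\asymp\ell_1^{-\beta}$ near zero satisfies (2) exactly when $\beta>1/2$.

For every fixed $n\ge2$, a modulus with $\omega(h)\asymp1/(\sqrt{\ell_1}\,\ell_2\cdots\ell_n)$ fails (2). Its $m$-th block sum has the order of the $(n-1)$-fold logarithm of $\tau_m$, which tends to infinity. The individual terms are $O(1/j)$ and hence square summable. The failure therefore comes from the interaction of many scales.

### 4.3 Beyond Dudley's Condition

Put $h_m=2^{-2^{\tau_m}}$ and
$$\omega(h)=\sum_{m\ge1}\frac{2^{-\tau_m/2}}{m}\min\{1,h/h_m\}.$$
This modulus is concave. The terms $a_j=2^{j/2}\omega(2^{-2^j})$ satisfy $a_{\tau_m}\ge1/m$, so Dudley's sum diverges. On the other hand, $2^j-2^{\tau_m}\ge j-\tau_m$ for $j\ge\tau_m$, which gives $a_j\le\sum_mm^{-1}2^{-|j-\tau_m|/2}$. Lemma 3 then yields $\|a\|_\star^2\le C\sum_m m^{-2}$. Every kernel with this modulus has bounded unbiased features.

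## 5 Conclusion

With free latent positions, the NG-SM family is universal on each finite dataset. It matches a kernel on all datasets with bounded weight exactly when that kernel has finite envelope. For kernels on a cube described by a concave modulus, condition (2) is the precise limit of this universality. When (2) fails, some kernel in the class defeats every unbiased finite-dimensional feature map, in the sense that the expected uniform error is infinite.

## Appendix A. Envelopes and Spectral Weight

### A.1 Elementary Properties

**Lemma 1.**

1. *If $K=\sum_l\mathbb E f_lf_l^\top$ and $b^2=\sum_l\mathbb E\|f_l\|_\infty^2<\infty$, then $K$ has an unbiased feature bounded by $b$. The same holds for countably many random continuous functions on a compact metric space, with a continuous feature. In particular, $B^2$ is subadditive and $B(K)^2\le\operatorname{tr}K$.*
2. *The set $\{K:B(K)\le b\}$ equals $b^2\mathcal C$, where $\mathcal C=\operatorname{conv}\{yy^\top:y\in[-1,1]^N\}$. It is therefore compact.*
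3. *If $K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{N\times n}$, then $B(K)^2=\inf\mathbb E\|\Phi\xi\|_\infty^2$ over all random vectors $\xi$ with $\mathbb E\,\xi\xi^\top=I_n$.*

*Proof.* For part 1, assume $b>0$ and let $\lambda$ be the sum of the laws of the $f_l$. Draw $f$ from the probability measure $b^{-2}\|f\|_\infty^2\lambda(df)$ and output $bf/\|f\|_\infty$.

Part 2 holds because a compact convex set contains the mean of every distribution on it.

In part 3, the inequality $\le$ follows from part 1. Conversely, an unbiased feature $\phi$ lies almost surely in the range of $\Phi$, since $\mathbb E(y^\top\phi)^2=0$ whenever $\Phi^\top y=0$. Let $g$ be an independent standard Gaussian vector and $\Phi^+$ the pseudoinverse. Then $\xi=\Phi^+\phi+(I-\Phi^+\Phi)g$ satisfies $\mathbb E\,\xi\xi^\top=I$ and $\Phi\xi=\phi$. ∎

**Lemma 2.** *For every $k\in\mathcal K(T,d)$ there is $k'\in\mathcal K(T,d)$ with constant diagonal $\Delta^2$ and $B(k')\ge\max\{\Delta,B(k)/4\}$.*

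*Proof.* Write $k(s,t)=\langle\Phi(s),\Phi(t)\rangle$, and let $k'$ be the kernel of
$$\Psi=\big(\Phi/2,\ (\Delta^2-\|\Phi\|^2/4)^{1/2}\big).$$
Both components are $\frac12$-Lipschitz and $\|\Psi\|=\Delta$. Hence $k'\in\mathcal K(T,d)$ and $B(k')\ge\Delta$. The last coordinate is a scalar bounded by $\Delta$. Lemma 1(3) and the triangle inequality in $L^2$, applied on each finite set, give $B(k)/2\le B(k')+\Delta\le2B(k')$. ∎

**Lemma 3.** *If $a,b$ are nonnegative and $a_j\le\sum_{j'}2^{-|j-j'|/2}b_{j'}$ for all $j$, then $\|a\|_\star\le C\|b\|_\star$.*

*Proof.* For $j\in I_m$ and $j'\in I_{m'}$ we have $|j-j'|\ge|m-m'|$. Thus $\sum_{j\in I_m}2^{-|j-j'|/2}\le C2^{-|m-m'|/2}$. Apply Young's convolution inequality in $\ell^2$ to the block sums. ∎

### A.2 Proof of Theorem 1

**Step 1: lower bound.** Draw $\mathbf w$ from $\nu/|\nu|$ and an independent uniform phase $\vartheta$. The feature
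$$\phi(\mathbf x)=\sqrt{2|\nu|}\,\operatorname{Re}\big(e^{i\vartheta}z_{\mathbf w}(\mathbf x)\big)\tag{3}$$
is unbiased for $k_\nu$ and bounded by $\sqrt{2|\nu|}$. By Lemma 1(2) this bound passes to limits, so $B(K)^2\le2W(K)$.

**Step 2: rank-one matrices.** For almost every configuration, the first coordinates of $\mathbf x_1,\dots,\mathbf x_N$ are linearly independent over $\mathbb Q$. Fix such a configuration. By Kronecker's theorem, the vectors $(\cos\boldsymbol\mu^\top\mathbf x_i)_{i\le N}$ with $\boldsymbol\mu\in\mathbb R^D$ are dense in $[-1,1]^N$.

Let $\mathcal G$ be the set of Gram matrices of one-component NG-SM kernels of weight one. Take a component with mean $(\boldsymbol\mu,-\boldsymbol\mu)$ and correlation zero, and let its variances tend to zero. Its Gram matrix tends to $(\cos\boldsymbol\mu^\top\mathbf x_i\,\cos\boldsymbol\mu^\top\mathbf x_j)_{i,j}$. Hence the closure of $\operatorname{conv}\mathcal G$ contains $\mathcal C$.

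**Step 3: exact representation.** Let $K$ be positive definite and $0<\delta<1$. If $E$ is symmetric with $\|E\|_2\le\delta\lambda_{\min}(K)$, then $0\preceq\delta K+E\preceq2\delta K$. Writing $K+E=(1-\delta)K+(\delta K+E)$ and using Lemma 1(1), we get
$$B(K+E)^2\le B(K)^2+2\delta\operatorname{tr}K.$$
For small $\delta$ this is less than $A$, so $K/A$ is an interior point of $\mathcal C$. In finite dimension, a convex set and its closure have the same interior. Therefore $K/A\in\operatorname{conv}\mathcal G$, and Carathéodory's theorem bounds the number of components.

For singular $K$, apply this to $K+\delta I$ and let $\delta\to0$. This gives $W(K)\le B(K)^2$. ∎

### A.3 Proof of Proposition 1

Almost surely, the sample visits every nonempty open set infinitely often. Suppose that $|\nu_N|\le A$ along a subsequence. Fix a finite set $F$, an integer $R$ and $\delta>0$. Choose disjoint sets $J_t$, $t\in F$, each consisting of $R$ indices $i$ with $d(t_i,t)<\delta$.

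For large $N$ in the subsequence, average the values $\phi(\mathbf x_i^N)$ of the feature (3) over each $J_t$. The resulting vector is bounded by $\sqrt{2A}$. Its second-moment matrix differs entrywise from $k|_F$ by at most
$$o(1)+\operatorname{osc}_\delta(k)+(2A+\|k\|_\infty)/R,$$
where $\operatorname{osc}_\delta(k)$ is the largest change in $k$ when both arguments move by at most $\delta$. Let $N\to\infty$, then $R\to\infty$ and $\delta\to0$. Lemma 1(2) gives $B(k|_F)^2\le2A$. ∎

## Appendix B. Proof of Theorem 2

Put $a_j=2^{j/2}e_j$ and $A_m=\sum_{j\in I_m}a_j$. Write $k(s,t)=\langle\Phi(s),\Phi(t)\rangle$, where $\Phi$ is 1-Lipschitz and $\Phi(T)$ spans a dense subspace of a Hilbert space $H$.

**Step 1: orthogonal pieces.** Choose $e_j$-nets $T_j$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Let $\pi_jt$ be a point of $T_j$ nearest to $t$. Let $H_m$ be the span of the sets $\Phi(T_j)$ with $j\le\tau_m$, and let $H_{-1}=\{0\}$. Then
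$$\dim H_m\le2\cdot2^{2^{\tau_m}}=2\cdot2^{\tau_{m+1}}.\tag{4}$$
Take a standard Gaussian vector $g_m$ in $H_m\ominus H_{m-1}$ and set $G_m(t)=\langle g_m,\Phi(t)\rangle$. Each $G_m$ is continuous. Since $\bigcup_mH_m$ is dense in $H$, we have $k(s,t)=\sum_m\mathbb E\,G_m(s)G_m(t)$.

**Step 2: each piece involves three blocks.** Let $m\ge1$ and $J=\tau_{m+1}$. The function $G_m$ vanishes on $T_{\tau_{m-1}}$, so
$$G_m(t)=\sum_{j=\tau_{m-1}}^{J-1}\big[G_m(\pi_{j+1}t)-G_m(\pi_jt)\big]+\big\langle g_m,\Phi(t)-\Phi(\pi_Jt)\big\rangle .$$
As $t$ varies, the $j$-th bracket ranges over at most $2^{3\cdot2^j}$ centered Gaussian variables, each with standard deviation at most $2e_j$. Their largest absolute value has $L^2$ norm at most $Ca_j$.

The last term is at most $\|g_m\|e_J$ in absolute value. By (4), this has $L^2$ norm at most $\sqrt2\,a_J$. Therefore
$$\big(\mathbb E\|G_m\|_\infty^2\big)^{1/2}\le C(A_{m-1}+A_m+A_{m+1}).$$
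For $m=0$ we have $\dim H_0\le5$, so $\mathbb E\|G_0\|_\infty^2\le5\Delta^2\le5A_0^2$.

**Step 3: sample one piece.** Summing gives $\sum_m\mathbb E\|G_m\|_\infty^2\le C\,\mathcal E(T,d)^2$. Lemma 1(1) supplies the feature. ∎

## Appendix C. Lower Bounds

### C.1 Kernels from Separated Trees

The first lemma is the standard approximation of a ball by a polytope built from nets in coordinate subspaces [17, 18]. Put $n_m=2^{\tau_m}$.

**Lemma 4.** *For $j\in I_m$ with $j\ge3$, there is a set $\Theta_j$ of fewer than $2^{2^j}$ unit vectors in $\mathbb R^{n_m}$ such that*
$$\max_{\theta\in\Theta_j}\langle\theta,\xi\rangle\ge\frac{2^{j/2}}4\,\frac{\|\xi\|}{\sqrt{n_m}}\qquad\text{for all }\xi\in\mathbb R^{n_m}.$$

*Proof.* The integer $s=2^{j-3}$ divides $n_m$, because $j\le\tau_m$. Split the coordinates into groups of size $s$. In the unit sphere of each group take a $\frac12$-net with at most $5^s$ points, and let $\Theta_j$ be the union of these nets.

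Since $j>\tau_{m-1}$, we have $n_m\le2^{2^{j-1}}$. Also $5^s<2^{2^{j-1}}$. Hence $|\Theta_j|<2^{2^j}$.

Some group carries a part of $\xi$ of norm at least $\sqrt{s/n_m}\,\|\xi\|$. Some net point has inner product at least $7/8$ with the direction of that part. Finally, $\frac78\,2^{-3/2}>\frac14$. ∎

Following Talagrand [13, §3.1], with different constants, a *separated tree* in $T$ is a finite or infinite rooted tree whose nodes $v$ carry nonempty compact sets $U_v\subseteq T$. Each internal node has a finite number $N_v\ge1$ of children and a radius $0<r_v\le\Delta$, subject to two conditions:

- the sets of the children of $v$ lie in $U_v$, at mutual distance at least $4r_v$;
- every internal child $u$ of $v$ has $r_u\le r_v/2$.

A *branch* is a maximal path from the root. An internal node is *rich* if $N_v\ge256$. For a rich node, define $j(v)\ge3$ by $2^{j(v)}\le\log_2N_v<2^{j(v)+1}$. The *profile* of a branch $P$ is
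$$S_m(P)=\sum_{v\in P\ \text{rich},\ j(v)\in I_m}2^{j(v)/2}\,r_v .$$

**Lemma 5.** *For every separated tree there is $k\in\mathcal K(T,d)$ with*
$$B(k)\ge\frac1{24}\Big(\sum_m\inf_PS_m(P)^2\Big)^{1/2}.$$

*Proof.* **Step 1: bump functions.** For a node $u$ with parent $\bar u$, put
$$\psi_u(t)=\min\big\{r_{\bar u},\ (2r_{\bar u}-d(t,U_u))_+\big\}.$$
This function is 1-Lipschitz. Call $u$ *active* at $t$ if $\psi_u(t)>0$, and *saturated* if $\psi_u(t)=r_{\bar u}$.

By separation, two siblings are never both active. If a child of a non-root node $u$ is active, then $d(t,U_u)<2r_u\le r_{\bar u}$, so $u$ is saturated. Thus the active nodes form a path descending from the root, and only its last node can be unsaturated.

Let $\delta=d(s,t)$. We claim that
$$\sum_u(\psi_u(s)-\psi_u(t))_+\le3\delta.$$
All positive terms lie on the active path of $s$. Let $u$ be the first node with a positive term. That term is at most $\delta$. The node $u$ is unsaturated at $t$, so none of its descendants is active at $t$. If the active path of $s$ continues to a child $u'$, then $\psi_{u'}(s)\le\delta$. If it continues beyond $u'$, then $r_u=\psi_{u'}(s)\le\delta$, and the terms from $u'$ onward sum to at most $2r_u\le2\delta$. This proves the claim. By symmetry,
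$$\sum_u|\psi_u(s)-\psi_u(t)|\le6\,d(s,t).\tag{5}$$

**Step 2: the kernel.** Work in the Hilbert sum $\bigoplus_m\mathbb R^{n_m}$. Label the children $u$ of each rich node $v$ by vectors $\theta_u\in\Theta_{j(v)}\cup\{0\}$, using every element at least once. Lemma 4 leaves room for this. Label all other children by $0$. Define
$$\Phi(t)=\frac16\sum_u\psi_u(t)\,\theta_u,\qquad k(s,t)=\langle\Phi(s),\Phi(t)\rangle .$$
By (5), $\Phi$ is 1-Lipschitz. The radii along a branch sum to at most $2\Delta$, so $\|\Phi\|\le\Delta/3$. Hence $k\in\mathcal K(T,d)$.

Every internal node has a child labelled $0$. Extend the path from the root to a node $u$ into a branch by always passing to such a child. By compactness, the sets on this branch have a common point $t_u$. The active nodes at $t_u$ are exactly the non-root nodes of the branch, and all are saturated. Consequently
$$\Phi(t_u)=\frac16\sum_{v}r_{\bar v}\,\theta_v,\tag{6}$$
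where $v$ runs over the non-root nodes on the path from the root to $u$.

**Step 3: every feature is large somewhere.** Fix $h$, and let $F$ be the finite set of points $t_u$ with $u$ of depth at most $h$. By (6), $\Phi(F)$ lies in a sum of finitely many spaces $\mathbb R^{n_m}$. Let $\xi=(\xi_m)$ be any vector in this sum, and put $\eta_m=\|\xi_m\|/\sqrt{n_m}$.

Descend from the root for $h$ steps, or until a leaf, always choosing a child that maximizes $\langle\xi,\theta_u\rangle$. Lemma 4 and (6) give
$$\max_{t\in F}\langle\xi,\Phi(t)\rangle\ge\frac1{24}\sum_m\eta_mS_m^h .$$
Here $S_m^h$ is the minimum, over branches $P$, of the part of $S_m(P)$ coming from nodes of depth less than $h$.

If $\xi$ is random with $\mathbb E\,\xi\xi^\top=I$, then $\mathbb E\,\eta_m^2=1$. Square the last inequality, drop the nonnegative cross terms and take expectations. Lemma 1(3) yields
$$B(k)^2\ge24^{-2}\sum_m(S_m^h)^2.$$
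Nodes of depth at least $h$ contribute at most $2^{\tau_m/2}2^{1-h}\Delta$ to $S_m(P)$. Hence $S_m^h$ increases to $\inf_PS_m(P)$, and letting $h\to\infty$ finishes the proof. ∎

### C.2 Proof of Theorem 3

**Step 1: two trees.** We use nested packings, as in Fernique's theorem on stationary processes [11]. Put $\varepsilon_i=8^{-i}\Delta$. Let $M_i$ be the largest number of points in a closed ball of radius $\varepsilon_i$ whose mutual distances exceed $\varepsilon_{i+1}$. By homogeneity, $M_i$ does not depend on the center. By maximality, $M_0\cdots M_i$ closed balls of radius $\varepsilon_{i+1}$ cover $T$.

Build one tree on the even levels $i$ and another on the odd levels. A node at level $i$ is a closed ball of radius $2\varepsilon_i$. Its children are the closed balls of radius $2\varepsilon_{i+2}$ around $M_i$ packing points in the concentric ball of radius $\varepsilon_i$. They lie inside their parent, at mutual distance at least $\varepsilon_{i+1}-4\varepsilon_{i+2}=\varepsilon_i/16$. Both trees are therefore separated, with $r_v=\varepsilon_i/64$. Within each tree, all branches have the same profile.

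When $M_i\ge256$, define $j_i$ by $2^{j_i}\le\log_2M_i<2^{j_i+1}$. Set $b_0=\Delta$, $b_1=b_2=0$, and
$$b_j=2^{j/2}\sum_{i:\,j_i=j}\varepsilon_i\qquad(j\ge3).$$
Lemma 5 gives two kernels $k_0,k_1\in\mathcal K(T,d)$ with
$$\|b\|_\star\le\Delta+C\big(B(k_0)+B(k_1)\big).$$

**Step 2: comparison with entropy.** Put $a_j=2^{j/2}e_j$, so that $a_0=b_0$. Fix $j\ge1$ with $e_j>0$, and choose $i$ with $\varepsilon_{i+1}<e_j\le\varepsilon_i$. Then $M_0\cdots M_i>2^{2^j}$. Hence some $l\in\{0,\dots,i\}$ satisfies $\log_2M_{i-l}>2^{j-l-1}$.

Let $j'=j_{i-l}$ if $M_{i-l}\ge256$, and let $j'=0$ otherwise. In both cases,
$$l\ge j-j'-3\qquad\text{and}\qquad b_{j'}\ge2^{j'/2}\varepsilon_{i-l}\ge2^{j'/2}\,2^{l}e_j .$$
Since also $l\ge0$, it follows that
$$a_j\le2^{(j-j')/2-l}\,b_{j'}\le8\cdot2^{-|j-j'|/2}\,b_{j'}.$$
Lemma 3 gives $\mathcal E(T,d)\le C\|b\|_\star$. Now apply Lemma 2 to whichever of $k_0,k_1$ has the larger envelope. ∎

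### C.3 Proof of Corollary 1

Equip the cube $[0,1]^p$ and the torus $(\mathbb R/\mathbb Z)^p$ with $\omega$ composed with the maximum distance. These are metrics, because $\omega$ is subadditive and positive away from zero. A regular grid on the cube and a volume bound on the torus give, for $j\ge1$,
$$e_j(\text{cube})\le\omega\big(2^{-2^j/p}\big),\qquad e_j(\text{torus})\ge\omega\big(\tfrac12\,2^{-2^j/p}\big)\ge\tfrac12\,\omega\big(2^{-2^j/p}\big).\tag{7}$$

Assume (2), and choose an integer $q\ge1$ with $2^q\ge p$. Then $e_j(\text{cube})\le\omega(2^{-2^{j-q}})$ for $j\ge q$, so $\mathcal E(\text{cube})<\infty$ by Lemma 3. Every kernel in the class has a positive multiple in $\mathcal K(\text{cube})$. Theorem 2 gives item 2. Item 2 implies item 3 by Theorem 1, and it implies item 4 with $L=1$.

Assume that (2) fails. By (7), $\mathcal E(\text{torus})=\infty$. The torus is homogeneous, so Theorem 3 gives a kernel on it with infinite envelope. Pull it back along the quotient map from the cube, which is onto and 1-Lipschitz. The resulting kernel $k$ belongs to the class and has $B(k)=\infty$. Items 2 and 3 therefore fail.

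Finally, let $\hat k$ be any unbiased estimator of dimension $L$. For every finite $F$, Lemma 1(1) gives
$$B(k|_F)^2\le\sum_{l\le L}\mathbb E\max_{t\in F}f_l(t)^2\le L\,\mathbb E\max_{t\in F}\hat k(t,t).$$
Since $k$ is bounded, item 4 fails too. ∎

### C.4 Proof of Theorem 4

The upper bound follows from (1), Lemma 1(1) and $\Delta\le2\gamma_2(T,d)$.

For the lower bound we use the tree form of the majorizing measure theorem ([12], [13, §3.1]; see also [19]). *Every finite metric space with at least two points contains a finite separated tree such that*
$$\gamma_2(T,d)\le C\min_P\sum_{v\in P\ \text{internal}}r_v\sqrt{\log_2N_v}.\tag{8}$$
In the notation of [13], remove the nodes with one child and take $r_v=4^{-s(v)-1}$.

The branches of this tree may have different profiles. We prune it until their profiles have a large common lower bound.

**Step 1: the cost of pruning.** Put $\kappa=\log^*N$ and $N_v'=\lceil4^{-\kappa}N_v\rceil$. Define richness, $j(v)$ and $S_m(P)$ using $N'_v$ in place of $N_v$. Since $j(v)\le N\le\tau_\kappa$, only the blocks $1\le m\le\kappa$ can occur. Every internal node satisfies
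$$\sqrt{\log_2N_v}\le\sqrt{2\kappa}+\sqrt8+\sqrt2\cdot2^{j(v)/2},$$
where the last term is omitted if $v$ is not rich. Let $\Lambda=\min_P\sum_mS_m(P)$. The radii on a branch sum to at most $2\Delta$, so (8) gives
$$\gamma_2(T,d)\le C\big(\Lambda+\Delta\sqrt\kappa\big).\tag{9}$$
Since $B(T,d)\ge\Delta$, we may assume $\Lambda>0$.

**Step 2: a common profile.** On each branch, the $\kappa$ integers $\lfloor2\kappa S_m(P)/\Lambda\rfloor$ sum to at least $\kappa$. We can therefore color its leaf by a vector $(y_1,\dots,y_\kappa)$ of nonnegative integers with
$$\sum_my_m=\kappa,\qquad S_m(P)\ge\frac{\Lambda}{2\kappa}\,y_m .$$
There are $\binom{2\kappa-1}{\kappa}\le4^\kappa$ possible colors.

Work upward from the leaves. At each internal node $v$, some color occurs on at least $N'_v$ children. Keep exactly $N'_v$ of those children and give $v$ their color. The result is a separated tree with branching numbers $N_v'$, all of whose leaves have one color $y$. Since $\sum_my_m^2\ge\kappa$, Lemma 5 gives
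$$B(T,d)\ge\frac{\Lambda}{48\sqrt\kappa}.$$
Together with (9) and $B(T,d)\ge\Delta$, this proves the lower bound.

**Step 3: both extremes occur.** For $N$ points at mutual distance one, $\gamma_2\le C\sqrt{\log N}$ and $\mathcal E\ge c\sqrt{\log N}$. Theorem 3 shows that the upper bound is attained.

For the other extreme, let $T=\prod_{m=1}^R\{1,\dots,2^{2^{\tau_m}}\}$. Put $d(s,t)=2^{-\tau_m/2}$, where $m$ is the first coordinate in which $s$ and $t$ differ. There are at most $2^{2^{\tau_m+1}}$ prefixes of length $m$. Hence $e_j\le2^{-\tau_m/2}$ for $j\in I_m$ with $m\le R$, and $e_j=0$ for $j>\tau_R$. Every block sum is at most $4$, so Theorem 2 gives $B(T,d)\le C\sqrt R$.

Now attach an independent standard Gaussian variable to each prefix and set
$$G(t)=\tfrac12\sum_{m=1}^R2^{-\tau_m/2}\,g_{t_1\dots t_m}.$$
Its canonical distance is at most $d$. The expected maximum of $M\ge2$ independent standard Gaussians is at least $c\sqrt{\log M}$. Choosing the coordinates greedily therefore gives $\mathbb E\max_tG(t)\ge cR$, and (1) yields $\gamma_2(T,d)\ge cR$.

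Finally, $|T|\le\tau_{R+2}^2\le\tau_{R+3}$, so $\log^*|T|\le R+3$. Thus $B(T,d)\le C\gamma_2(T,d)/\sqrt{\log^*|T|}$. ∎

## Appendix D. Limitations

Theorems 3 and 4 concern the worst kernel in a class. Individual kernels, such as stationary ones, can have much smaller envelopes. The obstruction applies to unbiased features and to approximation with vanishing error. It does not apply at a fixed positive tolerance, since a continuous kernel on a compact space is a uniform limit of continuous finite-rank kernels. The required weight also grows slowly: $O(\log N)$ suffices for $N$ points of unit variance.

Theorem 1 gives no bound on the frequencies, and so none on the variational cost of the latent positions. Nothing here bears on the empirical results of [1]. On spaces that are not homogeneous, an expression for $B(T,d)$ up to absolute constants remains open.
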